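# Trapezoidal Solvers without Positivity: The Sharp Cost of Clipping and a Second-Order Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\theta$-Trapezoidal method is a two-stage solver for stochastic differential equations (SDEs), chemical kinetics and discrete diffusion models. Its second stage extrapolates a variance or a jump intensity and clips the result at zero. Existing second-order guarantees assume that clipping is absent or negligible, and removing this assumption has been an open problem. We show that it cannot be removed for the method as it stands. For SDEs with smooth nonnegative variances, the worst-case weak order is exactly $3/2$. For discrete diffusion models it is exactly $1$, already for a single bit. We then modify the method so that the clipped amount is recorded and subtracted from later stages. With the same two evaluations per step, and for every $\theta\in(0,1)$, the new method has weak order $2$ in three settings: degenerate SDEs whose variances need not have smooth square roots, discrete diffusion models with positive rates, and square-root diffusions that violate the Feller condition. For discrete diffusion, the discretization error in KL divergence improves from $\kappa^2$ to $\kappa^4$ in the step size $\kappa$.

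## 1 Introduction

Many Markov processes are easy to simulate once their coefficients are frozen. Freezing once per step gives the Euler scheme and $\tau$-leaping, both of weak order one. Anderson and Mattingly [2] found that a second frozen stage with *extrapolated* coefficients gives order two for a class of SDEs. The idea was carried to reaction networks in [3, 4] and to discrete diffusion models by Ren et al. [1].

An extrapolated variance or intensity can be negative, so all these methods replace it by its positive part. The SDE analysis keeps each variance bounded away from zero, and the analysis in [1] assumes that the extrapolation is nonnegative. Ren et al. describe the removal of this assumption as a long-standing open problem. It raises two questions. What is the true order of the clipped method? If order is lost, can it be recovered at the same cost? This paper answers both.

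**Our Contributions.**

- We determine the *sharp order of clipping*. It is $3/2$ for SDEs with smooth nonnegative variances, with no ellipticity or hypoellipticity assumption, and $1$ for discrete diffusion models.
- We introduce the *carried $\theta$-Trapezoidal method*, which stores one extra number per intensity and needs no extra evaluation.
- We prove its *second-order convergence without the positivity assumption*. For discrete diffusion with bounded influences, the constant does not depend on the sequence length.

| Setting | Clipped method | Carried method |
|---|---|---|
| SDEs with smooth nonnegative variances | order $3/2$, sharp | order $2$ |
| Discrete diffusion with positive rates | order $1$, sharp | order $2$ |
| Square-root boundaries, no Feller condition | not analyzed here | order $2$ |

### 1.1 Related Works

**Trapezoidal Schemes.** The second-order cancellation that we use is due to [2]; see [4] for its generator form. Ren et al. quote [3, Prop. 5], a bound of arbitrarily high order on the effect of clipping, as the best available result. Our examples show that no such bound holds in general. Scott, McCallum and Foster [5] propose a binomial adjustment of the method for Poisson leaps. The multistep sampler of Fu and Fan [6] also extrapolates intensities and clamps them.

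**Discrete Diffusion Samplers.** Campbell et al. [7] introduced $\tau$-leaping for these models, and sharp bounds on its dimension dependence appear in [8]. Other corrected samplers are studied in [9, 10]. Our concern is the order attainable with two score evaluations per step.

**Degenerate SDEs.** Classical second-order schemes [11, 12] require smooth diffusion vector fields. A smooth degenerate generator need not admit them, since in dimension at least four some smooth nonnegative functions are not finite sums of squares of $C^2$ functions [13]. Alfonsi's schemes for square-root diffusions [14] use the explicit structure of affine models. Richardson extrapolation [15] improves estimates of expectations but does not produce samples.

**Techniques.** Carrying a rounding error forward is the idea behind error diffusion [16], and our recursion is Lindley's [17]. Retaining a negative quantity internally also resembles the full truncation scheme [18]. The clock interpretation comes from random time changes [19, Ch. 6]. The Lipschitz continuity and semiconvexity of square roots go back to Glaeser [20] and Fefferman and Phong [21].

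## 2 Preliminaries

### 2.1 Processes Driven by Channels

We consider a Markov process $(X_t)_{0\le t\le T}$ with generator

$$Lf=b\cdot\nabla f+\sum_k\mu_k\,\Lambda_kf. \tag{2.1}$$

The sum is finite. Each *channel* $\Lambda_k$ is a fixed Markov generator, and $\mu_k$ is its state-dependent *intensity*. If $\Lambda_k=\frac12\operatorname{tr}(A_k\nabla^2)$ with constant matrices $A_k\succeq0$, then (2.1) generates

$$\mathrm dX_t=b(X_t)\,\mathrm dt+\sum_k\sqrt{\mu_k(X_t)}\,A_k^{1/2}\,\mathrm dW^k_t. \tag{2.2}$$

The class treated in [2] is the case of rank-one $A_k$.

### 2.2 Discrete Diffusion Models

Here the state space is $V^d$ and $b=0$. The process $X_t$ is the backward process, and a score evaluation returns all rates $\mu_k(t,x)$. Channel $k$ applies a fixed map to one coordinate $i(k)$ at unit rate. There are at most $S$ channels per coordinate.

- In the *uniform* case $V=\mathbb Z_S$, and channel $(i,\nu)$ adds $\nu$ to coordinate $i$. This is the periodic setting analyzed in [1].
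- In the *masked* case $V=[S]\cup\{\mathsf M\}$, and channel $(i,v)$ writes $v$ at position $i$ if that position is masked. Otherwise it does nothing, and we define its intensity as the value obtained by masking position $i$ again.

Let $R_{i,v}$ be the operator that sets coordinate $i$ of the argument to $v$. For $I\subseteq[d]$ and $v\in V^I$, put

$$\nabla_{I,v}=\prod_{i\in I}(R_{i,v_i}-1),\qquad \delta_Ig=\max_v\|\nabla_{I,v}g\|_\infty,\qquad \|g\|_j=\sum_{r+|I|\le j}\delta_I(\partial_t^rg).$$

An average of uniformly bounded functions, each depending on a bounded number of tokens, has $\|g\|_3$ bounded independently of $d$.

## 3 Existing Numerical Schemes

### 3.1 $\tau$-Leaping

For a vector $\tau=(\tau_k)\ge0$, let $\operatorname{Leap}(x;w,\tau)$ be the state at time one of the process with generator $w\cdot\nabla+\sum_k\tau_k\Lambda_k$, started at $x$. For (2.2), it equals $x+w+(\sum_k\tau_kA_k)^{1/2}\xi$ with $\xi$ standard Gaussian. For discrete diffusion, the coordinates move independently by Poisson jumps, and a masked coordinate keeps the first value it receives.

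Fix $\kappa=T/N$. The Euler or $\tau$-leaping step is $\operatorname{Leap}(x;\kappa b(x),\kappa\mu(x))$. We regard time as part of the state and omit it from the notation.

### 3.2 The Clipped $\theta$-Trapezoidal Method

For $\theta\in(0,1)$, let $\alpha_1=\frac1{2\theta(1-\theta)}$ and $\alpha_2=\alpha_1-1$. Step $n$ moves from $x_n$ to $y_n$ and then to $x_{n+1}$. Write $z_{2n}=x_n$ and $z_{2n+1}=y_n$. The two stages *request* the vectors

$$g_{2n+1}=\theta\kappa\,\mu(x_n),\qquad g_{2n+2}=(1-\theta)\kappa\big(\alpha_1\mu(y_n)-\alpha_2\mu(x_n)\big). \tag{3.1}$$

The drifts $w_j$ are given by the same formulas with $b$ in place of $\mu$. The method of [1, 2, 3] is

$$z_j=\operatorname{Leap}\big(z_{j-1};w_j,(g_j)_+\big). \tag{3.2}$$

Clipping occurs when the first stage reduces an intensity below the fraction $\alpha_2/\alpha_1=\theta^2+(1-\theta)^2\ge\frac12$ of its previous value.

## 4 Algorithm: The Carried $\theta$-Trapezoidal Method

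Clipping always gives a channel more time than it requested, so its errors accumulate. We record the excess as a *debt* $D$ and deduct it from later requests.

> **Algorithm 1.** Set $D_0=0$ and draw $z_0$ from the law of $X_0$. For $j=1,\dots,2N$:
>
> 1. Compute $g_j$ and $w_j$ as in (3.1).
> 2. Set $\tau_j=(g_j-D_{j-1})_+$ and $D_j=(D_{j-1}-g_j)_+$, componentwise.
> 3. Set $z_j=\operatorname{Leap}(z_{j-1};w_j,\tau_j)$.
>
> Output $x_N=z_{2N}$.

By induction, componentwise,

$$\tau_j-g_j=D_j-D_{j-1},\qquad D_j=\max_{0\le m\le j}\Big(-\sum_{m<i\le j}g_i\Big). \tag{4.1}$$

Thus the internal clock $\sum_{i\le j}\tau_i$ of each channel is the running maximum of its requested clock $\sum_{i\le j}g_i$. If no request is negative, Algorithm 1 coincides with (3.2).

## 5 Theoretical Analysis

### 5.1 Assumptions

The following are three alternative settings. We write $C_b^\infty$ for bounded functions with bounded derivatives of all orders.

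**Assumption 5.1 (Degenerate SDE).** The process solves (2.2) on $\mathbb R^d$, with $b,\mu_k\in C_b^\infty$ and $\mu_k\ge0$.

There is no condition on the zero sets of the $\mu_k$ or on their square roots.

**Assumption 5.2 (Discrete Diffusion).** In the setting of Sec. 2.2, $\mu_k\ge1/K$ and $\|\mu_k\|_3\le K$ for all $k$.

For fixed $d$, this holds for all positive rates that are $C^3$ in time. It allows one jump to change a rate by a large factor. The constant $K$ is independent of $d$ when, for example, the rates have uniform bounds of this kind and each depends on a bounded number of tokens.

**Assumption 5.3 (Square-Root Boundary).** The process lives on $[0,1]^d$, with $\Lambda_k=\frac12\partial_k^2$ and $\mu_k(x)=x^k(1-x^k)\gamma_k(x)$ for $k\in[d]$. Here $x^k$ is the $k$-th coordinate. The functions $\gamma_k>0$ and $b$ are smooth on the cube. Moreover $b_k>0$ on $\{x^k=0\}$ and $b_k<0$ on $\{x^k=1\}$.

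The inward drift may be arbitrarily weak, so the process may hit the boundary. The algorithm uses extensions $b$ and $\mu_k(x)=\varphi(x^k)\gamma_k(x)$ to $\mathbb R^d$ such that:

- $b,\varphi,\gamma_k\in C_b^\infty$ and $\inf\gamma_k>0$;
- $\varphi(s)=s(1-s)$ on $[-1,2]$, and $\varphi\le-1$ elsewhere;
- for some $\beta\in(0,\frac14)$, $b_k\ge\beta$ if $x^k\le\beta$, and $b_k\le-\beta$ if $x^k\ge1-\beta$.

Such extensions always exist. Negative intensities outside the cube add to the debt. The output is not projected onto the cube.

### 5.2 Convergence Guarantees

Let $\operatorname{err}(f)=\mathbb Ef(x_N)-\mathbb Ef(X_T)$. In the SDE settings $f\in C_b^\infty(\mathbb R^d)$, and constants may depend on $f$, the model, $T$ and $\theta$. Under Assump. 5.2 we take $\|f\|_3\le1$, and constants depend only on $S,K,T,\theta$. All bounds hold for sufficiently small $\kappa$.

**Theorem 5.4 (Second-Order Convergence without Positivity).** For every $\theta\in(0,1)$, under any one of Assumps. 5.1–5.3, Algorithm 1 satisfies

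$$|\operatorname{err}(f)|\lesssim\kappa^2.$$

The proof is in App. B.2. By (4.1), the perturbations $\tau_j-g_j$ telescope, so only the expected outstanding debt matters. We show that it is $O(\kappa^2)$ at every stage.

**Theorem 5.5 (Sharp Order of Clipping for SDEs).** For every $\theta\in(0,1)$, under Assump. 5.1, the clipped method satisfies

$$|\operatorname{err}(f)|\lesssim\kappa^{3/2}.$$

There are a planar SDE and a test function, both real analytic, for which $|\operatorname{err}(f)|\gtrsim\kappa^{3/2}$ for every $\theta$.

A clipped step adds a variance of order $\kappa^2$, so clipping at every step would give order one. This cannot happen because $\sqrt{\mu_k}$ is semiconvex. A discrete local-time estimate then limits the total to the equivalent of $O(\kappa^{-1/2})$ such steps.

**Theorem 5.6 (Sharp Order of Clipping for Discrete Diffusion).** For every $\theta\in(0,1)$, under Assump. 5.2, the clipped method satisfies $|\operatorname{err}(f)|\lesssim\kappa$. Its total variation error is $\gtrsim\kappa$ for a uniform model with $d=1$, $S=2$, and for a masked model with $d=S=2$. Both use the exact score of a fully supported distribution.

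Theorems 5.5 and 5.6 are proved in App. B.3.

**Corollary 5.7 (KL Divergence).** Fix a model satisfying Assump. 5.2, possibly with an estimated score. Suppose the law $\widehat p$ of $X_T$ has full support, and let $\widehat q$ be the output law of Algorithm 1. For every target $p$ on $V^d$,

$$D_{\rm KL}(p\|\widehat q)\le2D_{\rm KL}(p\|\widehat p)+C\kappa^4,$$

where $C$ depends on the model, including $d$.

The divergence on the right is the error of exact simulation. The discretization term in [1] is $\kappa^2$, under the positivity assumption. By Theorem 5.6 and Pinsker's inequality, the clipped method cannot improve on $\kappa^2$ in general.

**Remark 5.8 (Rare Clipping Is Not Enough).** The experiments in [1] find that the fraction of negative extrapolations becomes small as the grid is refined. In our discrete examples the probability of clipping in a step is of order $\kappa$, and this already causes a first-order error.

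**Remark 5.9 (Hard Constraints).** The lower bound on the rates in Assump. 5.2 cannot be dropped. Consider masked diffusion for the uniform law on $\{00,11\}$. With probability $\gtrsim\kappa$, both tokens are revealed in one stage with different values, and no later stage can change them.

## 6 Examples

These examples give the lower bounds. They are verified in App. B.3.

### 6.1 A Degenerate SDE

Take $X_0=0$, $f(x)=\cos x^{(2)}$, and

$$\mathrm dX^{(1)}=\mathrm dW^1,\qquad \mathrm dX^{(2)}=\sin X^{(1)}\,\mathrm dW^2 .$$

Thus $\mu_1=1$ and $\mu_2(x)=\sin^2x^{(1)}$. This equation satisfies Hörmander's condition, so hypoellipticity does not prevent the loss of order.

### 6.2 One Bit with Uniform Noise

Take $p_0(1)=0.1$ and forward flip rate $\frac12$, so $p_t(1)=0.5-0.4e^{-t}$. Let $T=1$ and start the backward process from $p_1$. Its flip rate is $\mu(t,x)=p_{1-t}(1-x)/(2p_{1-t}(x))$. Let $f$ be the indicator of state $1$.

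### 6.3 Two Masked Bits

Let the data be two fair bits that agree with probability $0.9$, and start from $(\mathsf M,\mathsf M)$. The rates are conditional probabilities times an unmasking rate $\lambda(t)$, which is smooth and positive under early stopping. Let $f$ be the indicator of $\{01,10\}$.

## 7 Conclusion and Future Works

Clipping costs the $\theta$-Trapezoidal method half an order for degenerate SDEs and a full order for discrete diffusion. Carrying the clipped amount forward recovers order two with no additional evaluation. We have not treated absorbing boundaries, nonsmooth test functions for SDEs, or diffusion matrices that are not of the form $\sum_k\mu_kA_k$. The method also remains to be tested on trained models.

## A Mathematical Background

### A.1 Cited Results

Let $u(t,x)=\mathbb E[f(X_T)\mid X_t=x]$ and $\mathcal L=\partial_t+L$. We use three known facts.

- **Oleinik's estimates** [22, Sec. 3.2]. If the drift, the positive semidefinite diffusion matrix and $f$ are in $C_b^\infty$, then $u\in C_b^\infty([0,T]\times\mathbb R^d)$ and $\mathcal Lu=0$. This covers Assump. 5.1.
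- **Kimura operators** [23, Chs. 10–11]. For a generalized Kimura operator on a compact manifold with corners, smooth data give a solution of the Kolmogorov equation that is smooth up to the boundary. Under Assump. 5.3, this gives $u\in C^\infty([0,T]\times[0,1]^d)$ and $\mathcal Lu=0$ there. We extend $u$ to a $C_b^\infty$ function on $[0,T]\times\mathbb R^d$.
- **Gaussian polynomials** [24, Ch. 5]. A polynomial $P$ of degree at most three in Gaussian variables satisfies $\|P\|_{L^p}\le C_p\|P\|_{L^1}$ for $p<\infty$.

### A.2 Norms

In the SDE settings, let $\|\cdot\|_j$ be the $C^{2j}$ norm. In this subsection and in App. B.1, we count $\partial_t$ and the drift directions as additional channels, with intensities $1$ and $b_i$. Their requests are always granted exactly. Then $\mathcal L=\sum_k\mu_k\Lambda_k$, and in all three settings

$$\|fg\|_j\lesssim\|f\|_j\|g\|_j,\qquad\sum_k\|\Lambda_kg\|_j\lesssim\|g\|_{j+1},\qquad\|\mu_k\|_3\lesssim1\qquad(j\le2). \tag{A.1}$$

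This is clear for SDEs. In the discrete case it follows from

$$\nabla_{I,v}(fg)=\sum_{J\subseteq I}(\nabla_{J,v}f)\,(R_{J,v}\nabla_{I\setminus J,v}g),\qquad\delta_I(\Lambda_kg)\le2\,\delta_{I\cup\{i(k)\}}g, \tag{A.2}$$

where $R_{J,v}=\prod_{i\in J}R_{i,v_i}$ and $k$ is a jump channel.

**Lemma A.1.** Under Assump. 5.2, $\|u\|_3\lesssim\|f\|_3$.

*Proof.* We follow the argument for first differences in [25, Ch. I]. Here $k$ ranges over jump channels. Apply $\nabla_{I,v}$ with $|I|\le3$ to $\mathcal Lu=0$. By (A.2),

$$\Big|\Big(\partial_t+\sum_{k:\,i(k)\notin I}\mu_k\Lambda_k\Big)\nabla_{I,v}u\Big|\le2\sum_{k,J}\delta_J\mu_k\cdot\delta_{I'}u(t,\cdot),\qquad I'=(I\setminus J)\cup\{i(k)\}.$$

The sum is over $k$ and $J\subseteq I$ such that $J\ne\emptyset$ or $i(k)\in I$. Hence $|I'|\le3$. Given $I'$, there are at most $3S$ choices of $k$. Given $I',k,J$, there are at most two choices of $I$.

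Let $U(t)=\sum_{|I|\le3}\sup_{s\ge t}\delta_Iu(s,\cdot)$. The maximum principle gives

$$U(t)\le\|f\|_3+12SK\int_t^TU(s)\,\mathrm ds,$$

and Gronwall's inequality bounds $U(0)$. The time derivatives are then bounded successively using $\partial_tu=-Lu$ and (A.2). ∎

## B Proofs

### B.1 Error Expansion

For either method, let $\tau_j$ be the vector actually used and $e_j=\tau_j-g_j$. Both are known before leap $j$, and $|e_{j,k}|\le|g_{j,k}|\lesssim\kappa$.

**Proposition B.1.** For either method,

$$\mathbb E[u(x_N)-u(x_0)]=\sum_{j=1}^{2N}\mathbb E\big[e_j\cdot\Lambda u(z_{j-1})\big]+\sum_{n=0}^{N-1}\mathbb E\Big[\Big(\kappa\mathcal Lu+\frac{\kappa^2}2\mathcal L^2u\Big)(x_n)\Big]+\mathcal R,$$

where $|\mathcal R|\lesssim\kappa^2+\kappa\sum_j\max_k\mathbb E|e_{j,k}|$.

*Proof.* Define deterministic weights

$$\omega_k=\|\Lambda_ku\|_0+\|\Lambda_k\mathcal Lu\|_0+\sum_l\big(\|\Lambda_k\Lambda_lu\|_0+\|\Lambda_l\Lambda_ku\|_0\big).$$

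By (A.1), $\sum_k\omega_k\lesssim\|u\|_3\lesssim1$. Put $|e|_\omega=\sum_k\omega_k|e_k|$. Dynkin's formula shows that a leap from $z$ to $z'$ satisfies

$$\mathbb Ev(z')=\sum_{r<m}\frac{(\tau\cdot\Lambda)^rv(z)}{r!}+O(\kappa^m\|v\|_m),\qquad m\le3. \tag{B.1}$$

Condition on the past at $x=x_n$, and let $e,e'$ be the perturbations in the two stages of step $n$. Define

$$B=\mu(x)\cdot\Lambda,\qquad\tilde\mu=\alpha_1\mu-\alpha_2\mu(x),\qquad v_1=\sum_k\tilde\mu_k\Lambda_ku,\qquad v_2=\sum_{k,l}\tilde\mu_k\tilde\mu_l\Lambda_k\Lambda_lu.$$

Then $v_1=\alpha_1\mathcal Lu-\alpha_2Bu$. Also $\|v_1\|_2+\|v_2\|_1\lesssim1$ and $\|\Lambda_kv_1\|_0\lesssim\omega_k$. By (B.1), the conditional mean of $u(x_{n+1})$ after the first stage is

$$\Big(u+(1-\theta)\kappa v_1+\tfrac12(1-\theta)^2\kappa^2v_2+e'\cdot\Lambda u\Big)(y_n)+O(\kappa^3+\kappa|e'|_\omega).$$

For the first stage, with all functions on the right evaluated at $x$,

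$$\begin{aligned}
\mathbb Eu(y_n)&=u+\theta\kappa Bu+\tfrac12\theta^2\kappa^2B^2u+e\cdot\Lambda u+O(\kappa^3+\kappa|e|_\omega),\\
\mathbb Ev_1(y_n)&=\mathcal Lu+\theta\kappa(\alpha_1\mathcal L^2u-\alpha_2B^2u)+O(\kappa^2+|e|_\omega),\\
\mathbb Ev_2(y_n)&=B^2u+O(\kappa).
\end{aligned}$$

We used $Bv(x)=\mathcal Lv(x)$ for every $v$. In the total, the coefficient of $\kappa\mathcal Lu$ is $1$, and that of $\kappa^2\mathcal L^2u$ is $\theta(1-\theta)\alpha_1=\frac12$. The coefficient of $\kappa^2B^2u$ is

$$\tfrac12\theta^2+\tfrac12(1-\theta)^2-\theta(1-\theta)\alpha_2=0.$$

Take expectations and sum over $n$. ∎

### B.2 Convergence Analysis of the Carried Method

*Proof of Theorem 5.4.* Lemmas B.4–B.6 below give

$$\max_{j,k}\mathbb ED_{j,k}\lesssim\kappa^2. \tag{B.2}$$

Since $e_j=D_j-D_{j-1}$, it follows that $|\mathcal R|\lesssim\kappa^2$. Summation by parts gives

$$\sum_je_j\cdot\Lambda u(z_{j-1})=D_{2N}\cdot\Lambda u(z_{2N-1})-\sum_{j=1}^{2N-1}D_j\cdot\big(\Lambda u(z_j)-\Lambda u(z_{j-1})\big).$$

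The debt $D_j$ is known before leap $j$. The conditional mean of $\Lambda_ku(z_j)-\Lambda_ku(z_{j-1})$ is $O(\kappa\omega_k)$. By (B.2), the expectation of the displayed sum is therefore $O(\kappa^2)$.

Under Assumps. 5.1 and 5.2, we have $\mathcal Lu=0$ and $u(T,\cdot)=f$, so Proposition B.1 completes the proof.

Under Assump. 5.3, the functions $\mathcal Lu$, $\mathcal L^2u$ and $u(T,\cdot)-f$ vanish on the cube with all their derivatives. Each is therefore $O(\operatorname{dist}(\cdot,[0,1]^d)^3)$ and bounded. By Lemma B.6, their total contribution is $O(\kappa^3\log^6(1/\kappa))$. ∎

*Proof of Corollary 5.7.* Applied to indicators, Theorem 5.4 gives $|\widehat p(x)-\widehat q(x)|\le C\kappa^2$. By the variational formula for KL divergence,

$$\mathbb E_p\log\frac{\widehat p}{\widehat q}\le D_{\rm KL}(p\|\widehat p)+\log\Big(1+\sum_x\frac{(\widehat p(x)-\widehat q(x))^2}{\widehat q(x)}\Big).$$

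The last term is $O(\kappa^4)$ because $\min\widehat p>0$. Add $D_{\rm KL}(p\|\widehat p)$ to both sides. ∎

### B.3 Convergence Analysis of the Clipped Method

For a fixed channel $k$, write $\Delta_n=\mu_k(y_n)-\mu_k(x_n)$. Then $e_{2n+1,k}=0$ and

$$e_{2n+2,k}=(1-\theta)\kappa\big(-\mu_k(x_n)-\alpha_1\Delta_n\big)_+. \tag{B.3}$$

*Proof of Theorem 5.5.* The upper bound follows from Proposition B.1 and Lemma B.3 below, which also give $|\mathcal R|\lesssim\kappa^2$.

In the example of Sec. 6.1, $u(t,x)=v(t,x^{(1)})\cos x^{(2)}$ with $e^{-T/2}\le v\le1$, and $\Lambda_2u=-u/2$. The first coordinate of the scheme is an exact Brownian motion at the stage times. Its path determines all $e_j$. Given this path, the second coordinate is centered Gaussian with variance at most $\alpha_1T$. Hence

$$\sum_j\mathbb E[e_j\cdot\Lambda u(z_{j-1})]\le-c\sum_j\mathbb Ee_{j,2}.$$

For $n\ge N/2$, the event $\{x_n^{(1)}\in[\sqrt\kappa,2\sqrt\kappa],\ |y_n^{(1)}|\le\sqrt\kappa/4\}$ has probability $\gtrsim\sqrt\kappa$. On it, $\mu_2(x_n)\ge\kappa/2$ and $\mu_2(y_n)\le\kappa/16$, so $e_{2n+2,2}\gtrsim\kappa^2$. Summing gives $\operatorname{err}(f)\le-c\kappa^{3/2}+C\kappa^2$. ∎

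*Proof of Theorem 5.6.* In either method, each coordinate changes during a first stage with conditional probability at most $SK\kappa$. Since $\|\mu_k\|_1\le K$,

$$\mathbb E\big[|\Delta_n|\,\big|\,\text{past}\big]\lesssim\kappa. \tag{B.4}$$

By (B.3), $\mathbb Ee_{j,k}\lesssim\kappa^2$. Proposition B.1 gives the upper bound, with $|\mathcal R|\lesssim\kappa^2$.

In the example of Sec. 6.2, $\mu(t,0)/\mu(t,1)<0.3$ for all $t$. For small $\kappa$, clipping thus occurs exactly when the first stage moves from $1$ to $0$. This has probability $\gtrsim\kappa$ in every step and gives $e_{2n+2}\gtrsim\kappa$. Moreover,

$$\Lambda u(t,0)=u(t,1)-u(t,0)=\exp\Big(-\int_t^T(\mu(s,0)+\mu(s,1))\,\mathrm ds\Big)\gtrsim1.$$

So $\operatorname{err}(f)\ge c\kappa-C\kappa^2$.

In the example of Sec. 6.3, a channel that can still act is clipped only when the first stage moves from $(\mathsf M,\mathsf M)$ to a state with one revealed bit. This has probability $\gtrsim\kappa$ in every step. The clipped channel writes the opposite bit in the other position. Its rate drops from $0.5\lambda$ to $0.1\lambda$, so its perturbation is $\gtrsim\kappa$. For this channel $\Lambda_ku(y_n)=1-u(y_n)\ge0.9$, and the same lower bound follows. ∎

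### B.4 Lemmas and Propositions

We fix a channel and drop its index where possible. In the SDE settings, let $\xi_j$ be the Gaussian vector of leap $j$, and put $\zeta_j=1+|\xi_j|^2$, $\zeta_0=1$ and $\ell=\log(1/\kappa)$.

Call an event *overwhelming* if its complement has probability $O(\kappa^p)$ for every $p$. The event $\Omega=\{\max_j|\xi_j|\le\ell\}$ is overwhelming, and on it every leap has length $O(\sqrt\kappa\,\ell)$. Debts are always $O(1)$ by (4.1), so it suffices to bound them on overwhelming events.

**Smooth Nonnegative Functions.**

**Lemma B.2.** Let $0\le\mu\in C_b^\infty(\mathbb R^d)$ and $\sigma=\sqrt\mu$. There is $K_0$ such that $H=\nabla^2\mu+K_0\sigma I$ is positive semidefinite and, at every $x$ and for every $v$:

1. $(\nabla\mu\cdot v)^2\le2\mu\,v^\top Hv$;
2. $\mu(x+v)-\mu(x)\ge\nabla\mu\cdot v+\frac14v^\top Hv-K_0\sigma|v|^2-K_0^2|v|^4$.

Moreover, $\sigma$ is Lipschitz and $\sigma(x)+K_0|x|^2/4$ is convex.

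*Proof.* Let $|v|=1$, and let $24M>0$ bound all fourth directional derivatives of $\mu$. Add $Mt^4$ to the cubic Taylor polynomial of $t\mapsto\mu(x+tv)$. The result is nonnegative on $\mathbb R$, so it equals $|p_0+p_1t+p_2t^2|^2$ for some complex numbers with $|p_0|=\sigma$ and $|p_2|^2=M$. Comparing coefficients,

$$\partial_v\mu=2\operatorname{Re}\bar p_0p_1,\qquad\tfrac12\partial_v^2\mu=|p_1|^2+2\operatorname{Re}\bar p_0p_2,\qquad\tfrac16\partial_v^3\mu=2\operatorname{Re}\bar p_1p_2.$$

With $K_0=4\sqrt M$, we obtain $v^\top Hv\ge2|p_1|^2$, and claim 1 follows. The cubic Taylor term has absolute value at most

$$2\sqrt M|p_1||t|^3\le\tfrac14t^2v^\top Hv+2Mt^4,$$

which gives claim 2.

Finally, apply claim 1 to $\mu+\varepsilon$. It shows that $\partial_v\sqrt{\mu+\varepsilon}$ is bounded uniformly in $\varepsilon\in(0,1]$, and that $\partial_v^2\sqrt{\mu+\varepsilon}\ge-K_0/2$. Let $\varepsilon\to0$. ∎

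**Total Amount of Clipping.**

**Lemma B.3.** Under Assump. 5.1, the clipped method satisfies $\sum_j\mathbb Ee_j\lesssim\kappa^{3/2}$.

*Proof.* Let $\psi(s)=\sqrt{s^2+\kappa}$, $\sigma_j=\sigma(z_j)$, and

$$Q_j=\psi(\sigma_j)-\psi(\sigma_{j-1})-\psi'(\sigma_{j-1})(\sigma_j-\sigma_{j-1})\ge0.$$

Each leap has conditional mean and covariance $O(\kappa)$. By the last part of Lemma B.2 and Jensen's inequality, the conditional mean of $\sigma_j-\sigma_{j-1}$ is at least $-C\kappa$. Since $0\le\psi'\le1$ on $[0,\infty)$, telescoping gives

$$\sum_j\mathbb EQ_j\lesssim1. \tag{B.5}$$

Now condition on the past at $x_n$. Write $a=\mu(x_n)$, $\Delta=\Delta_n$ and $m=\mathbb E|\Delta|$. We claim that

$$\mathbb Ee_{2n+2}\lesssim\kappa^{3/2}\,\mathbb EQ_{2n+1}+\kappa^3. \tag{B.6}$$

If $m\le\kappa^2$, this follows from (B.3). Assume $m>\kappa^2$. The variable $\Delta$ is a cubic Gaussian polynomial plus $O(|y_n-x_n|^4)$, so $\|\Delta\|_{L^p}\lesssim m+\kappa^2\lesssim m$.

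Since $\sigma$ is Lipschitz, $m\lesssim\sqrt{\kappa(a+\kappa)}$. Treating $a\le\kappa$ and $a>\kappa$ separately, we get $m/(a+m)\lesssim\sqrt{\kappa/(a+\kappa)}$. Clipping requires $|\Delta|>a/\alpha_1$. Therefore

$$\mathbb Ee_{2n+2}\lesssim\kappa\min\Big\{m,\frac{m^5}{a^4}\Big\}\lesssim\frac{\kappa m^5}{(a+m)^4}\lesssim\frac{\kappa^{5/2}m^2}{(a+m)(a+\kappa)^{3/2}}.$$

On the other hand, $\psi''(s)=\kappa(s^2+\kappa)^{-3/2}$, so

$$Q_{2n+1}\ge\frac{\kappa\Delta^2}{8F},\qquad F=(a+|\Delta|)(a+\kappa+|\Delta|)^{3/2},$$

with $0/0=0$. The moment bounds give $\mathbb EF\lesssim(a+m)(a+\kappa)^{3/2}$. By Cauchy–Schwarz,

$$\mathbb EQ_{2n+1}\ge\frac{\kappa m^2}{8\,\mathbb EF}\gtrsim\frac{\kappa m^2}{(a+m)(a+\kappa)^{3/2}}.$$

This proves (B.6). Sum over $n$ and use (B.5). ∎

**Size of the Debt.**

Under Assumps. 5.1 and 5.2, first-stage requests are nonnegative. Hence (4.1) gives

$$D_{2n+1}\le D_{2n},\qquad D_{2n+2}\le\max_{m\le n}\Big(-\sum_{i=m}^ng_{2i+2}\Big)_+. \tag{B.7}$$

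**Lemma B.4.** Under Assump. 5.1, Algorithm 1 satisfies $\max_j\mathbb ED_j\lesssim\kappa^2$.

*Proof.* *Step 1: an exponential inequality.* Write $y_i-x_i=\theta\kappa b(x_i)+Z_i$, where $Z_i$ is conditionally a centered Gaussian vector. Let $H_i=H(x_i)$, and let $s_i$ be the conditional mean of $Z_i^\top H_iZ_i$. Define

$$Y_i=(1-\theta)\Big(\tfrac12\mu(x_i)+\alpha_1\nabla\mu(x_i)\cdot Z_i+\tfrac14Z_i^\top H_iZ_i\Big),\qquad G(m,n)=\sum_{i=m}^nY_i.$$

Apply claim 2 of Lemma B.2 with $v=y_i-x_i$. Use $|\nabla\mu|\lesssim\sigma$, $\alpha_1\ge2$ and $v^\top H_iv\ge\frac12Z_i^\top H_iZ_i-C\kappa^2$. Absorbing the terms of size $\sigma\kappa\zeta_{2i+1}$ into $\mu/2$, we obtain

$$g_{2i+2}\ge\kappa Y_i-C\kappa^3\zeta_{2i+1}^2.$$

By (B.7),

$$D_{2n+2}\le\kappa\max_{m\le n}(-G(m,n))_++C\kappa^3\sum_j\zeta_j^2. \tag{B.8}$$

The last term has mean $O(\kappa^2)$. It remains to show that the maximum has mean $O(\kappa)$ on an overwhelming event.

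By claim 1 of Lemma B.2, $\nabla\mu(x_i)\cdot Z_i$ has conditional variance at most $2\mu(x_i)s_i$. For $t\ge0$ with $ts_i\le1/(2\alpha_1^2)$, we thus have, conditionally,

$$\mathbb Ee^{-t(\mu/2+\alpha_1\nabla\mu\cdot Z_i)}\le1,\qquad\mathbb Ee^{-tZ_i^\top H_iZ_i/4}\le(1+ts_i/2)^{-1/2}.$$

By Cauchy–Schwarz, there is $c_0>0$ such that $\mathbb E[e^{-\lambda Y_i}\mid\text{past}]\le e^{-c_0\lambda s_i}$ whenever $\lambda\ge0$ and $\lambda s_i\le c_0$. Consequently, for any $\lambda>0$ known at the start of step $m$,

$$\mathbb E\Big[\exp\Big(-\lambda G(m,n)+c_0\lambda\sum_{i=m}^ns_i\Big)\,;\ \max_{m\le i\le n}\lambda s_i\le c_0\Big]\le1. \tag{B.9}$$

*Step 2: crude bounds.* Let $\eta=\sum_l\mu_l\operatorname{tr}(A_lH)$. This function is nonnegative, bounded and Lipschitz. The definition of $\tau_{2i+1}$ gives

$$\theta\kappa\eta(x_i)-C\max_lD_{2i,l}\le s_i\le\theta\kappa\eta(x_i). \tag{B.10}$$

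Call step $i$ *active* if $\eta(x_i)\ge\kappa^{1/4}$. Apply (B.9) with $\lambda\asymp\kappa^{-1}$ and with $\lambda\asymp\kappa^{-5/4}$. Markov's inequality and a union bound yield an overwhelming event $\Omega'\subseteq\Omega$ on which:

- (a) for every channel, $G(m,n)\ge-\kappa\ell^2$ for all $m\le n$, so all debts are $O(\kappa^2\ell^4)$ by (B.8);
- (b) $G(m,n)\ge-\kappa^{5/4}\ell^2$ whenever $[m,n]$ contains no active step.

*Step 3: repayment after an active step.* Put $W=\lceil\ell^3\rceil$. On $\Omega'$, the state moves by $O(\sqrt\kappa\,\ell^4)$ in $W$ steps. If $m$ is active, (a) and (B.10) give

$$\tfrac12\theta\kappa\eta(x_m)\le s_i\le2\kappa\eta(x_m),\qquad m\le i\le m+W,$$

where only indices below $N$ are considered. Take $\lambda_m=c_0/(2\kappa\eta(x_m))$ in (B.9). Then

$$\mathbb E\big[e^{-\lambda_mG(m,m+r)};\ \Omega',\ m\text{ active}\big]\le e^{-cr},\qquad0\le r\le W.$$

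For active $m$ we have $\kappa^{5/4}\lesssim1/\lambda_m\lesssim\kappa$. This has two consequences. First,

$$\mathbb E\big[(-G(m,m+r))_+;\ \Omega',\ m\text{ active}\big]\lesssim\kappa e^{-cr}. \tag{B.11}$$

Second, on an overwhelming event $\Omega''\subseteq\Omega'$, every active $m$ with $m+W<N$ has $\lambda_mG(m,m+W)\ge cW/2$. In particular, $G(m,m+W)>\kappa^{5/4}\ell^2$.

*Step 4: conclusion.* Work on $\Omega''$. Let $m$ minimize $G(m,n)$, and suppose the minimum is negative. Minimality implies $G(m,i)\le0$ for all $i\in[m,n]$.

Suppose $[m,n]$ contains an active step, and let $m'$ be the first one. Then $m'+W>n$, since otherwise (b) and Step 3 would give $G(m,m'+W)>0$. Whether or not there is an active step, (b) now gives

$$-G(m,n)\le\kappa^{5/4}\ell^2+\sum_{n-W<m'\le n}\mathbf 1\{m'\text{ active}\}\,(-G(m',n))_+.$$

By (B.11), the expectation of the right side on $\Omega''$ is $O(\kappa)$. ∎

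**Lemma B.5.** Under Assump. 5.2, Algorithm 1 satisfies $\max_j\mathbb ED_j\lesssim\kappa^2$.

*Proof.* We have $g_{2i+2}\ge(1-\theta)\kappa(1/K-\alpha_1|\Delta_i|)$ and $|\Delta_i|\le K$. By (B.4), any $r$ consecutive steps satisfy

$$\mathbb E\exp\Big(\alpha_1\sum_i|\Delta_i|\Big)\le(1+C\kappa)^r.$$

Use (B.7) and the inequality $(a-a')_+\le e^{-a'}(e^a-1)$ for $a,a'\ge0$. This gives

$$\mathbb ED_{2n+2}\le\kappa\sum_{r\ge1}e^{-r/K}\big((1+C\kappa)^r-1\big)\lesssim\kappa^2.\qquad∎$$

**Lemma B.6.** Under Assump. 5.3, Algorithm 1 satisfies $\max_j\mathbb ED_j\lesssim\kappa^2$. On $\Omega$, every iterate is within $O(\kappa\ell^2)$ of the cube.

*Proof.* Work on $\Omega$ with channel $k$. Let $r_j=\min\{z_j^k,1-z_j^k\}$, $\varphi_j=\varphi(z_j^k)$ and $\bar\gamma_j=\gamma_k(z_j)$.

*Step 1: requests.* For even $j$, we have $\Gamma_j=\alpha_1\bar\gamma_{j-1}-\alpha_2\bar\gamma_{j-2}\asymp1$, and

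$$\frac{g_j}{(1-\theta)\kappa}=\Gamma_j\varphi_{j-1}+\alpha_2\bar\gamma_{j-2}(\varphi_{j-1}-\varphi_{j-2})=\Gamma_j\varphi_{j-2}+\alpha_1\bar\gamma_{j-1}(\varphi_{j-1}-\varphi_{j-2}).$$

There are two cases.

- (i) Suppose $j$ is odd or $\tau_{j-1}=0$. Then $g_j=\kappa\Gamma_j'\varphi_{j-1}+O(\kappa^2)$ for some $\Gamma_j'\asymp1$. For even $j$, this holds because coordinate $k$ moved by $O(\kappa)$ in the previous leap.
- (ii) Suppose $j$ is even and $\tau_{j-1}>0$. Then $r_{j-2}>0$, so $g_j\le(1-\theta)\kappa\alpha_1\mu(z_{j-1})$. The second expression above also gives
$$g_j\ge\kappa\big(cr_{j-2}-C\sqrt{\kappa r_{j-2}}\,|\xi_{j-1}|-C\kappa\big)\ge-C\kappa^2\zeta_{j-1}.$$

In both cases, $g_j\ge0$ implies $r_{j-1}\ge-C\kappa$ and $\tau_j\le g_j\lesssim\kappa((r_{j-1})_++\kappa)$. Completing the square, we find

$$g_j\ge0\quad\Longrightarrow\quad r_j\ge r_{j-1}-C\kappa-\sqrt{\tau_j}\,|\xi_j|\ge-C\kappa\zeta_j. \tag{B.12}$$

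*Step 2: one period of debt.* Fix $j$, and let $m\le j$ be the last index with $D_m=0$. Either $m=0$ or $g_m\ge0$. By (B.12), $r_m\ge-C\kappa\zeta_m$.

For $m<i\le j$ we have $\tau_i=0$, so coordinate $k$ moves only by its drift. That drift equals the stage length times $b_k(z_{i-1})+O(\sqrt\kappa\,\ell)$. Thus $r_i\ge r_{i-1}+c\kappa$ when $r_{i-1}\le\beta$, and $r_i\ge\beta/2$ otherwise. Since $(i-m)\kappa\le2T$,

$$r_i\ge c\kappa(i-m)-C\kappa\zeta_m,\qquad m\le i\le j.$$

This proves the distance bound.

Case (ii) can occur in this period only at $i=m+1$. Since $\varphi_i\ge\frac12(r_i)_+-C(-r_i)_+$, the two cases give

$$g_i\ge\kappa^2\big(c(i-m-1)-C\zeta_m\big),\qquad m<i\le j.$$

Finally, $D_j=-\sum_{m<i\le j}g_i$. Summing over the possible lengths $h=j-m$,

$$\mathbb E[D_j;\Omega]\le\kappa^2\sum_{h=1}^{j}\mathbb E\big(Ch\zeta_{j-h}-ch(h-1)\big)_+\lesssim\kappa^2,$$

because the $\zeta_i$ have exponential tails. ∎
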